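# The Fast and Robust Bootstrap for MM Principal Components in Growing Dimension

Claude

*Autonomous unpublished manuscript*

The fast and robust bootstrap for multivariate MM estimators is known to be consistent in fixed dimension. We study it when the dimension $p$ tends to infinity with $p\log^2 n=o(n)$. We use biweight losses with comparable tuning constants, the second at least as large as the first. The data are affine images of vectors whose law is invariant under permutations and sign changes. We require a moment bound on their direction, an anticoncentration condition, and a bound on the fraction of extreme radii, but no moments of the radius. We prove that the method is consistent for linear contrasts of the shape matrix, and for well-separated eigenvalues and their loadings, when $p=o(n^{3/4})$. For diagonal entries of the shape matrix at the normal model, this range is exact. We then correct the estimates by factors computed from robust leverages and linearize the bootstrap. The resulting method is consistent for the same quantities throughout the range $p\log^2n=o(n)$.

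KEY WORDS: Bias correction; Bootstrap; Increasing dimension; Leverage; MM estimators; Principal components.

## 1. INTRODUCTION

Principal components analysis (PCA) can be protected against outliers by extracting the components from a robust estimate of shape. The MM estimators of Tatsuoka and Tyler (2000) serve this purpose well, but they are expensive to recompute in bootstrap samples. Salibián-Barrera, Van Aelst, and Willems (2006; henceforth SVW) therefore adapted the fast and robust bootstrap (FRB) of Salibián-Barrera and Zamar (2002), in which a replicate costs one reweighting step and a linear correction. Their Theorem 2 establishes consistency for location and shape, and their Theorem 3 transfers it to simple eigenvalues and their eigenvectors. Both theorems keep $p$ fixed. So do, to our knowledge, the later results on the FRB for these estimators (see Salibián-Barrera, Van Aelst, and Willems 2008) and the general asymptotic theory of Lopuhaä (2025).

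A growing dimension raises two difficulties. The estimator is the global minimizer of a nonconvex function of about $p^2/2$ parameters, which may far outnumber the observations. Moreover, its bias exceeds its standard error once $p$ is much larger than $\sqrt n$.

Mammen (1989) found that the bootstrap for regression M estimators can succeed in dimensions where the normal approximation fails. For the sample covariance matrix, El Karoui and Purdom (2016) documented the failure of the bootstrap when $p$ is proportional to $n$. Yao and Lopes (2021) proved consistency for leading eigenvalues when the effective rank is $o(\sqrt n)$ up to logarithms, with no restriction on $p$. Other resampling schemes for that matrix were studied by Dörnemann and Lopes (2025) and Xie (2026). High-dimensional results for robust scatter mostly concern monotone M estimators (Couillet, Pascal, and Silverstein 2015; Couillet 2015; Zhang, Cheng, and Singer 2016). We borrow from that work the idea of comparing a robust estimator with a covariance matrix whose weights depend only on the radii.

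In this article we extend both theorems of SVW to growing dimension, for biweight losses and the symmetric distributions of Section 2.2. The unmodified FRB reproduces the bias and remains consistent for $p=o(n^{3/4})$, and this exponent cannot be improved for the shape matrix. A leverage-corrected version is consistent whenever $p\to\infty$ and $p\log^2n=o(n)$. Eigenvalues are required to be well separated. Our class of distributions is narrower than that of SVW, but we prove the consistency and uniqueness of the estimators instead of assuming them.

Section 2 introduces the estimators and the model. Section 3 describes the quantities of interest and the leverage corrections. The bootstrap theorems are in Section 4, and Section 5 concludes. The proofs are collected in the Appendix.

## 2. MULTIVARIATE MM ESTIMATORS

### 2.1 Definition

Write $\langle f\rangle=n^{-1}\sum_i f_i$ and $\mathcal G(V)=V/\det(V)^{1/p}$. Let $\rho(t)=1-(1-t)_+^3$, so that Tukey's biweight with tuning constant $c$ is $(c^2/6)\rho(d^2/c^2)$. Put

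$$q_i(m,G)=(x_i-m)'G^{-1}(x_i-m)/p,\qquad Q_s(m,G)=\langle\rho(q(m,G)/s)\rangle .$$

**Definition 1.** Fix $\beta\in(0,1/2]$ and let $\nu\ge1$. The S estimates $(\tilde\mu,\tilde\Gamma,\tilde s)$ minimize $s$ subject to $Q_s(m,G)=\beta$, over positive definite $G$ with $\det G=1$. The MM estimates $(\hat\mu,\hat\Gamma)$ minimize $Q_{\nu\tilde s}(m,G)$ over the same $(m,G)$.

This is Definition 1 of SVW with biweight constants $c_0,c_1$, where $b=\beta c_0^2/6$ and $\nu=c_1^2/c_0^2$. The value of $c_0$ only rescales the S estimate of covariance. The choice $\nu=1$ gives the S estimator.

### 2.2 The Model

We observe $x_i=\mu+A\xi_i$, where the $\xi_i\in\mathbb R^p$ are iid and nonzero and $\det A=1$. The shape matrix is $\Gamma=AA'$. Write $\xi=rz$ with $r>0$ and $|z|^2=p$, and put $t=r^2$. Everything except $\beta$ and a constant $K$ may depend on $n$. We assume the following throughout.

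**(A0)** $p\to\infty$, $p\log^2n=o(n)$, and $1\le\nu\le K$.

**(A1)** The law of $\xi$ is invariant under permutations and sign changes of the coordinates, and the first coordinate of $z$ has eighth moment at most $K$.

**(A2)** $P(K^{-1}\le t\le K)\ge1-\beta+K^{-1}$.

**(A3)** $\sup_{|v|=1,\,c\in\mathbb R}P(|v'\xi-c|\le r/p)\to0$.

**Remark 1.** The symmetry in (A1) is that considered by Tatsuoka and Tyler (2000). Conditions (A1) and (A3) hold for every elliptical law without an atom at its center. They also hold for scale mixtures of vectors with iid coordinates from a fixed symmetric law with a bounded density and a finite eighth moment. For (A3), note that unit projections of such vectors have uniformly bounded densities (Rudelson and Vershynin 2015). Condition (A2) leaves a fraction of the radii, almost as large as $\beta$, completely arbitrary.

### 2.3 Existence and Uniqueness

Let $s_0$ solve $E\rho(t/s_0)=\beta$. Define

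$$w^\circ=\rho'\{t/(\nu s_0)\},\qquad \alpha=w^\circ t/E(w^\circ t),\qquad\kappa=E\alpha^2 .$$

The MM weights are $w_i=\rho'\{q_i(\hat\mu,\hat\Gamma)/(\nu\tilde s)\}$.

**Theorem 1.** Under (A0)–(A3), with probability tending to one the S and MM estimates exist and are unique. Moreover, $\langle(w-w^\circ)^2\rangle\to0$ and $\|A^{-1}\hat\Gamma A'^{-1}-I\|\to0$ in probability, where $\|\cdot\|$ is the operator norm.

## 3. PRINCIPAL COMPONENTS ANALYSIS BASED ON THE MM ESTIMATOR

Let $\lambda_k,v_k$ be the ordered eigenvalues and the eigenvectors of $\Gamma$, and $\hat\lambda_k,\hat v_k$ those of $\hat\Gamma$. Call $\lambda_j$ *well separated* if $|\lambda_k/\lambda_j-1|\ge1/K$ for all $k\ne j$. The rest of the spectrum is unrestricted. We consider four types of functionals $\varphi(m,G)$, with deterministic $b$, $B$, and $j$:

- **(F1)** $b'm$, where $b'\Gamma b=1$.
- **(F2)** $\operatorname{tr}(BG)$, where $B$ is symmetric and $A'BA$ has nuclear norm at most 1. Examples are the standardized entries $G_{kl}/(\Gamma_{kk}\Gamma_{ll})^{1/2}$ and $\operatorname{tr}G/\operatorname{tr}\Gamma$.
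- **(F3)** $\lambda_j(G)/\lambda_j$, where $\lambda_j$ is well separated.
- **(F4)** $b'v_j(G)$, where $|b|=1$, $\lambda_j$ is well separated, and $v_j(G)'v_j\ge0$.

For (F1), put $\psi=w^\circ\, b'A\xi/Ew^\circ$. For the other types, put $\psi=\alpha\operatorname{tr}\{A'BA(zz'-I)\}$, where $B$ is the gradient of $\varphi$ at $\Gamma$. The leading bias $\Delta$ on the $\sqrt n$ scale is $0$ for (F1). For (F2), (F3), and (F4) it is, respectively,

$$\frac{\kappa p\operatorname{tr}(B\Gamma)}{2\sqrt n},\qquad
\frac{\kappa}{\sqrt n}\Big(\frac p2+\sum_{k\ne j}\frac{\lambda_k}{\lambda_j-\lambda_k}\Big),\qquad
-\frac{\kappa\, b'v_j}{2\sqrt n}\sum_{k\ne j}\frac{\lambda_j\lambda_k}{(\lambda_j-\lambda_k)^2}.\tag{1}$$

From now on $\varphi$ is a vector of a fixed number of such functionals, $\psi$ and $\Delta$ are the corresponding vectors, and $\Omega=\operatorname{cov}(\psi)$.

Beyond $p=o(n^{3/4})$, the leading bias is no longer enough. We remove the bias to all orders in $p/n$ by means of the robust leverages

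$$\ell_{ik}=\frac{w_i\{\hat v_k'(x_i-\hat\mu)\}^2}{\sum_l w_l\{\hat v_k'(x_l-\hat\mu)\}^2},\qquad \ell_i=\sum_k\ell_{ik},\qquad o_i=\frac{\ell_i}{1-\ell_i}.$$

Define

$$\hat\tau=\frac{\sum_io_i}{p}\exp\Big\{1+\frac1p\sum_i\log(1-\ell_i)\Big\},\qquad
\omega_k=\frac{\sum_io_i\ell_{ik}}{\sum_io_i},\qquad
g_j=1+\sum_{k\ne j}\frac{\omega_k\hat\lambda_k}{\hat\lambda_j-\hat\lambda_k}.$$

The corrected estimates are

$$\check\Gamma=\frac{\hat\Gamma}{\hat\tau},\qquad
\check\lambda_j=\frac{\hat\lambda_j}{\hat\tau g_j},\qquad
\check v_j=\Big\{1+\frac1{g_j}\sum_{k\ne j}\frac{\omega_k\hat\lambda_j\hat\lambda_k}{(\hat\lambda_j-\hat\lambda_k)^2}\Big\}^{1/2}\hat v_j .\tag{2}$$

Let $\check\varphi$ be the estimate of $\varphi(\mu,\Gamma)$ that uses $\hat\mu$, $\check\Gamma$, $\check\lambda_j$, or $\check v_j$, according to the type. Observations with weight zero do not enter the correction factors.

If $\omega_k=1/n$, then $g_j$ reduces to the known correction for sample eigenvalues (Mestre 2008; Bai and Ding 2012). Rescaling a sample eigenvector to remove its bias also has precedents (Koltchinskii, Löffler, and Nickl 2020). The point of (2) is that the leverages account for the unknown radial law and for the dependence of the MM weights on the data, with error $o_P(n^{-1/2})$.

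## 4. BOOTSTRAP FOR PRINCIPAL COMPONENTS ANALYSIS

### 4.1 The Fast and Robust Bootstrap

For $\theta=(m,G,C,\tilde m)$, put $d_i=q_i(m,G)/\{\nu\det(C)^{1/p}\}$ and $\tilde d_i=q_i(\tilde m,C)$. For $N\in\mathbb R^n$, let

$$\Psi_N(\theta)=\begin{pmatrix}
\langle N\rho'(d)x\rangle/\langle N\rho'(d)\rangle\\
\mathcal G\{\langle N\rho'(d)(x-m)(x-m)'\rangle\}\\
\beta^{-1}\big\langle N\rho(\tilde d)C+2N\rho'(\tilde d)\{(x-\tilde m)(x-\tilde m)'-\tilde dC\}\big\rangle\\
\langle N\rho'(\tilde d)x\rangle/\langle N\rho'(\tilde d)\rangle
\end{pmatrix}.$$

The estimate $\hat\theta=(\hat\mu,\hat\Gamma,\tilde s\tilde\Gamma,\tilde\mu)$ is a fixed point of $\Psi_1$; these are equations (16)–(19) of SVW. Let $N$ be the multinomial vector of bootstrap counts. The FRB replicate is

$$\hat\theta^*=\hat\theta+\{I-\nabla\Psi_1(\hat\theta)\}^{-1}\{\Psi_N(\hat\theta)-\hat\theta\},\tag{3}$$

with location and shape components $\hat\mu^*$ and $\hat\Gamma^*$. Lemma A.2 shows that the inverse exists with probability tending to one.

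### 4.2 Consistency and Its Limit

Distances between laws are measured in the bounded Lipschitz metric unless stated otherwise. Bootstrap laws are conditional on the data.

**Theorem 2.** Assume (A0)–(A3) and $p=o(n^{3/4})$. Then the law of $\sqrt n\{\varphi(\hat\mu,\hat\Gamma)-\varphi(\mu,\Gamma)\}$ and the bootstrap law of $\sqrt n\{\varphi(\hat\mu^*,\hat\Gamma^*)-\varphi(\hat\mu,\hat\Gamma)\}$ are both at distance $o_P(1)$ from $\mathcal N(\Delta,\Omega)$. If all components of $\varphi$ are of type (F1), the condition $p=o(n^{3/4})$ is not needed.

Basic bootstrap intervals thus have asymptotically correct coverage whenever the relevant variance in $\Omega$ is bounded away from zero. For eigenvalues at elliptical laws, that variance is $2\kappa+o(1)$, and $\kappa\ge1$. In contrast, (1) shows that normal-theory intervals centered at a well-separated $\hat\lambda_1$ have coverage tending to zero when $\sqrt n\ll p\ll n^{3/4}$.

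**Theorem 3.** Assume (A0), let $\xi$ be standard normal, and let $b\neq0$ be deterministic. The Kolmogorov distance between the law of $\sqrt n\,b'(\hat\Gamma-\Gamma)b$ and the bootstrap law of $\sqrt n\,b'(\hat\Gamma^*-\hat\Gamma)b$ equals

$$2\Phi\Big(\frac{p^2}{8\sqrt2\,n^{3/2}}\Big)-1+o_P(1),$$

where $\Phi$ is the standard normal distribution function. Hence the FRB is consistent for $b'\Gamma b$ if and only if $p=o(n^{3/4})$.

### 4.3 The Corrected Bootstrap

Because (2) removes the bias, the bootstrap only has to reproduce the fluctuations. We therefore replace the last factor in (3) by its linearization in $N$, as in the infinitesimal jackknife (Efron 1982):

$$\dot\theta=\{I-\nabla\Psi_1(\hat\theta)\}^{-1}\frac{d}{dx}\Psi_{1+x(N-1)}(\hat\theta)\Big|_{x=0}.\tag{4}$$

Let $(h,H)$ be the location and shape components of $\dot\theta$. Let $\dot\varphi$ be the derivative of $\varphi$ at $(\hat\mu,\hat\Gamma)$ in the direction $(h,H)$. For the four types, it is

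$$b'h,\qquad \operatorname{tr}(BH),\qquad \frac{\hat v_j'H\hat v_j}{\lambda_j},\qquad \sum_{k\ne j}\frac{(b'\hat v_k)\,\hat v_k'H\hat v_j}{\hat\lambda_j-\hat\lambda_k}.$$

As with the FRB, all weights are computed once, from the original sample. The unknown normalizations, such as $\lambda_j$, cancel when an interval is formed.

**Theorem 4.** Under (A0)–(A3), the law of $\sqrt n\{\check\varphi-\varphi(\mu,\Gamma)\}$ and the bootstrap law of $\sqrt n\,\dot\varphi$ are both at distance $o_P(1)$ from $\mathcal N(0,\Omega)$.

**Remark 2.** The statement is joint in the components of $\varphi$. By the delta method, it covers the proportion of variance explained by a fixed number of well-separated components. For fixed $p$ and simple eigenvalues, (2) and (4) change the estimates and replicates only by $O_P(1/n)$, so the conclusions of SVW are retained.

## 5. CONCLUSION

For biweight MM estimators under (A0)–(A3), the FRB is consistent when $p=o(n^{3/4})$, and the corrected FRB is consistent whenever $p\log^2n=o(n)$. We have shown the first range to be exact for diagonal entries of the shape matrix at the normal model; we make no such claim for eigenvalues. The results are asymptotic. They do not cover asymmetric contamination, tied eigenvalues, percentile or BCa intervals, or the distribution of eigenvector angles on its own scale.

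## APPENDIX: PROOFS

All procedures in Definition 1, (3), and (4) are affine equivariant. We therefore compute them from $x_i=\xi_i$ and denote the resulting shape estimate and FRB replicate by $M$ and $M^*$. Thus $\hat\Gamma=AMA'$. Put

$$\gamma=p/n,\qquad\epsilon=\gamma+p^{-1/2}+n^{-1/4},\qquad\eta=(\epsilon\gamma)^{1/2}.$$

Then $\gamma+n^{-1/2}=O(\eta)$ and $\epsilon\log p\to0$. If $p=o(n^{3/4})$, then $\eta^2=o(n^{-1/2})$ and $\epsilon p/\sqrt n\to0$.

Let $\tau(X)=\operatorname{tr}(X)/p$, $\|X\|_\tau=\|X\|_F/\sqrt p$, $\|f\|_{n,k}=\langle|f|^k\rangle^{1/k}$, and $\|f\|_n=\|f\|_{n,2}$. Put $Z_i=z_iz_i'-I$ and $T(f)=\langle fZ\rangle$. The adjoint of $T$ is $(T^*X)_i=\tau(Z_iX)$.

We write $X\lesssim Y$ if $|X|\le C_nY$ with probability tending to one, where $C_n=O_P(1)$ does not depend on free variables. Statements about the sample are understood to hold with probability tending to one.

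We use two standard bounds.

- *Matrix Bernstein inequality* (Tropp 2012). For independent centered symmetric $p\times p$ matrices with $\|X_i\|\le R$ and $\|\sum EX_i^2\|\le v$, we have $P(\|\sum X_i\|\ge x)\le2p\exp\{-x^2/(2v+2Rx/3)\}$.
- *Vapnik–Chervonenkis (VC) bound.* Empirical probabilities of halfspaces in $\mathbb R^{p+1}$ have uniform error $O_P(\sqrt\gamma)$.

**Lemma A.1.** Let $\chi_i=E(z_{i1}^8\mid r_i)$, so that $\langle\chi\rangle\lesssim1$.

(a) Given $r_i$, we have $Ez_i=0$, $EZ_i=0$, $EZ_i^2=(p-1)I$, and

$$E(b'z_i)^8\le C\chi_i|b|^8,\qquad E\{\operatorname{tr}(BZ_i)\}^4\le C\chi_i\|B\|_F^4 .$$

(b) $\|\langle zz'\rangle-I\|=o_P(1)$, so $|\langle fz\rangle|\lesssim\|f\|_n$ and $\|z'b\|_n\lesssim|b|$. For any $\delta_n\to0$, $\|\langle fzz'\rangle\|=o_P(1)$ uniformly over $\|f\|_\infty\le C$ and $\|f\|_n\le\delta_n$.

(c) $\|T(f)\|_\tau\lesssim\sqrt\epsilon\|f\|_n$, $\|T^*X\|_n\lesssim\sqrt\epsilon\|X\|_\tau$, and $|\operatorname{diag}T(f)|^2\lesssim(1+p/\sqrt n)\|f\|_n^2$.

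(d) Let $x$ be a random vector and $R$ a random symmetric matrix of trace zero. Suppose that their laws are invariant under $x\mapsto Ox$ and $R\mapsto ORO'$ for signed permutation matrices $O$. Let $b,B$ be deterministic with $|b|+\|B\|_F\le C$. Then $|x|\lesssim a_n$ implies $b'x\lesssim a_n/\sqrt p$, and $\|R\|_\tau\lesssim a_n$ implies $|Rb|\lesssim a_n$. If $\|R\|_\tau+|\operatorname{diag}R|=o_P(\sqrt\gamma)$, then $\operatorname{tr}(BR)=o_P(n^{-1/2})$. Under invariance for all orthogonal $O$, the condition on the diagonal can be dropped.

*Proof.* (a) The identities follow from symmetry and $|z|^2=p$. Attach independent random signs to the coordinates of $z$. Khintchine's inequality and convexity then bound $E(b'z)^8$. Bonami's inequality, $\|\cdot\|_{L^4}\le3\|\cdot\|_{L^2}$ for Rademacher forms of degree two, similarly bounds the off-diagonal part of $\operatorname{tr}(BZ)$.

The diagonal part is $\sum_kc_k(z_k^2-1)$, and we may center the $c_k$ because $\sum_k(z_k^2-1)=0$. Expand the fourth power and group the terms by their pattern of equal indices. By exchangeability, each group has a common expectation of size at most $C\chi_i$. By inclusion–exclusion, its coefficient is a fixed combination of products of the power sums $\sum_kc_k^l$, of total degree four. The first power sum is zero, and the others are at most $|c|^l$ in absolute value.

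(b) The first claim follows from Bernstein's inequality. For $|v|=1$ and $L>0$,

$$\langle|f|(v'z)^2\rangle\le L\|f\|_n+\|f\|_\infty\big\langle(v'z)^2-\min\{(v'z)^2,L\}\big\rangle .$$

By the first claim, the VC bound, and (a), the last average is at most $C/L+o_P(1)$ uniformly in $v$.

(c) We have $\|T\|^2=\|\mathcal K\|/(np)$, where $\mathcal K_{ij}=\operatorname{tr}(Z_iZ_j)$ and $\mathcal K_{ii}=p^2-p$. Let $\mathcal K_0$ be the off-diagonal part, and expand $E\operatorname{tr}\mathcal K_0^4$. A term with four distinct indices equals the trace of the fourth power of the covariance operator of $Z$. That operator is bounded by (a), so the term is $O(p^2)$. Each of the $O(n^3)$ other terms is at most $E\mathcal K_{12}^4=O(p^4)$. Hence $\|\mathcal K\|\lesssim p^2+n\sqrt p+n^{3/4}p$, which gives the first two bounds.

For the third, put $e_i=\operatorname{diag}Z_i$. Then $\|Eee'\|\le C$ and $E\|\langle ee'\rangle-Eee'\|_F^2\le Cp^2/n$.

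(d) Apply an independent uniformly distributed $O$. Averaging over $O$ gives $E(b'Ox)^2=|b|^2|x|^2/p$, $E|ORO'b|^2=|b|^2\|R\|_\tau^2$, and

$$E\{\operatorname{tr}(BORO')\}^2\le C\|B\|_F^2(\|R\|_\tau^2+|\operatorname{diag}R|^2)/p .$$

For Haar-distributed $O$, the last bound holds without the diagonal term. ∎

### Proof of Theorem 1

We treat both estimators together. For the S estimator, take $s=\tilde s$ and $s^\circ=s_0$. For the MM estimator, take $s=\nu\tilde s$ and $s^\circ=\nu s_0$. In either case, $w=\rho'(q/s)$ and $w^\circ=\rho'(t/s^\circ)$.

Condition (A2) and $\rho(x)\le3x$ give $K^{-1}<s_0<6K^2$. Choose $\delta_0>0$ with $\beta/\rho(1-\delta_0)\le\beta+1/(2K)$. Markov's inequality and (A2) give

$$P\{K^{-1}\le t\le(1-\delta_0)s_0\}\ge1/(2K).$$

Thus $E\rho'(t/s)$ and $E\{t\rho'(t/s)\}$ are bounded away from zero for $s$ near $s^\circ$. In particular, $E\rho(t/s)$ has slope bounded away from zero near $s_0$.

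*Step 1: few distances can be shortened.* We use a small-ball argument in the spirit of Koltchinskii and Mendelson (2015) to show that, for each fixed $\delta\in(0,1)$,

$$\#\{i:q_i(m,G)\le(1-\delta)t_i\}<\delta n\quad\text{for all }m\text{ and all }G\text{ with }\det G=1.\tag{A.1}$$

Let $J$ be any set of at least $\delta n$ indices, and let $V_J$ be the mean over $J$ of $(z_i-m/r_i)(z_i-m/r_i)'$. On $m^\perp$, this quadratic form agrees with $I+T(1_J)n/|J|$. By Lemma A.1(c), the number of eigenvalues of $V_J$ below $1-\delta/2$ is $\lesssim p\epsilon$.

Condition (A3) and the VC bound, applied to $(z_i,1/r_i)$, show that

$$\sup_{|v|=1,\,c}\#\{i:|v'x_i-c|\le r_i/p\}=o_P(n).\tag{A.2}$$

So every eigenvalue of $V_J$ is at least $1/(2p^2)$. Since $\epsilon\log p\to0$, we obtain $\det(V_J)^{1/p}>1-\delta$ uniformly in $J$ and $m$. The mean of $q_i/t_i$ over $J$ is $\tau(G^{-1}V_J)\ge\det(V_J)^{1/p}$. This proves (A.1).

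*Step 2: existence and consistency of the weights.* If $Q_s(m,G)\le3/4$, the ellipsoid $\{q\le s\}$ contains $n/4$ observations. By (A.2), it contains $p+1$ affinely independent ones. For bounded $s$, this confines $(m,G)$ to a compact set and keeps $s$ away from zero. Hence the S estimates exist. They minimize $Q_{\tilde s}$, since otherwise $\tilde s$ could be decreased. Because $Q_{\nu\tilde s}(\tilde\mu,\tilde\Gamma)\le\beta$, the MM estimates exist too.

Concavity gives $\rho\{(1-\delta)x\}\ge(1-\delta)\rho(x)$. So (A.1) implies $\langle\{\rho(t/s)-\rho(q/s)\}_+\rangle\le2\delta$. Any minimizer satisfies $Q_s(m,G)\le Q_s(0,I)$, and therefore

$$\langle|\rho(q/s)-\rho(t/s)|\rangle\le4\delta .$$

The Glivenko–Cantelli theorem now gives $\tilde s-s_0=o_P(1)$. Both $\rho'(x)$ and $x\rho'(x)$ are continuous functions of $\rho(x)\in[0,1]$. Hence, uniformly over all minimizers, $\|w-w^\circ\|_n=o_P(1)$, and $\langle w\rangle$ and $\langle wq\rangle$ are bounded away from zero. The first-order conditions are

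$$m=\langle wx\rangle/\langle w\rangle,\qquad V:=\langle w(x-m)(x-m)'\rangle=\langle wq\rangle G .$$

*Step 3: remote points have weight zero.* Put $U=\langle wxx'\rangle=V+\langle w\rangle mm'$. If $w_i>0$, then $q_i<s$, and the Cauchy–Schwarz inequality gives

$$x_i'U^{-1}x_i\le\langle w\rangle^{-1}+pq_i/\langle wq\rangle\le C_1p .$$

Fix $L>2s^\circ$, and let $J=\{i:w_i>0,\ t_i>L\}$ and $U_J=\langle1_Jwxx'\rangle$. By Lemma A.1(b), $\|U-U_J\|\le C_0$. The constants $C_0$ and $C_1$ do not depend on $L$, so we may take $L\ge2C_0C_1$.

Put $W=C_0I+U_J\succeq U$ and $Y=W^{-1}U_J=I-C_0W^{-1}$. Then $0\preceq Y\preceq I$ and

$$\tau(Y^2)\le\tau(Y)\le C_1\langle1_Jw\rangle .$$

The right side is at most $3C_1|J|/n$. It is also $o_P(1)$, because $w^\circ$ vanishes on $J$. For $i\in J$, we have $z_i'Yz_i/p\ge1-C_0C_1/L\ge1/2$, so $(T^*Y)_i\ge1/4$. Lemma A.1(c) yields $|J|/n\lesssim\epsilon|J|/n$. Thus $J$ is empty, and all weights vanish outside $\mathcal I=\{i:t_i\le L\}$. Write $\|f\|_{\mathcal I}=\|f1_{\mathcal I}\|_n$.

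*Step 4: contraction.* Let $\mathcal W$ be the convex set of $w\in[0,3]^n$ that vanish outside $\mathcal I$ and satisfy $\|w-w^\circ\|_n\le\delta_n$. Let $\delta_n\to0$ slowly enough that $\mathcal W$ contains the weights of all minimizers. For $w\in\mathcal W$, define $m$ and $V$ as in Step 2, and put $y_i=x_i-m$, $G=\mathcal G(V)$, and $q(w)=q(m,G)$. We have

$$V=\langle wt\rangle I+T(wt)-\langle w\rangle mm'.\tag{A.3}$$

Bernstein's inequality at $w^\circ$ and Lemma A.1 give $|m|+\|G-I\|=o_P(1)$ uniformly on $\mathcal W$. They also show that the trace-free part of $G$ has $\|\cdot\|_\tau$-norm $\lesssim\sqrt\epsilon$. Since $\det G=1$, we have $0\le\tau(G)-1\le\|G-I\|_\tau^2$, and likewise for $G^{-1}$. Hence $\|G-I\|_\tau\lesssim\sqrt\epsilon$.

The derivatives of $m$ and $G$ in a direction $f$ supported on $\mathcal I$ are

$$\dot m(f)=\langle fy\rangle/\langle w\rangle,\qquad \dot G(f)=\det(V)^{-1/p}\langle f(yy'-qG)\rangle .$$

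Expanding as in (A.3) shows that $X=\langle fyy'\rangle$ is within $O_P(\sqrt\epsilon\|f\|_n)$ of $\langle ft\rangle G$ in $\|\cdot\|_\tau$. Since $\langle f(yy'-qG)\rangle=X-\tau(G^{-1}X)G$, we obtain

$$|\dot m(f)|\lesssim\|f\|_n,\qquad\|\dot G(f)\|_\tau\lesssim\sqrt\epsilon\|f\|_n .\tag{A.4}$$

Let $\dot q$ be the derivative of $q(m,G)$ in a direction $(h,H)$ with $\tau(G^{-1}H)=0$. Then $\langle f\dot q\rangle$ equals

$$-\tau\{G^{-1}HG^{-1}\langle f(yy'-qG)\rangle\}-2h'G^{-1}\langle fy\rangle/p .$$

By duality, (A.4) gives

$$\|\dot q\|_{\mathcal I}\lesssim\sqrt\epsilon\|H\|_\tau+|h|/p,\qquad\text{and hence}\qquad\|q(w)-q(w')\|_{\mathcal I}\lesssim\epsilon\|w-w'\|_n\ \text{ on }\mathcal W.\tag{A.5}$$

Two minimizers of the same $Q_s$ therefore satisfy $\|w-w'\|_n\lesssim\epsilon\|w-w'\|_n$, and so coincide.

At $w^\circ$, second moments give $|m|+\|G-I\|_\tau\lesssim\sqrt\gamma$. Because $z_i'G^{-1}z_i/p=\tau(G^{-1})+\{T^*(G^{-1}-I)\}_i$, it follows that $\|q(w^\circ)-t\|_{\mathcal I}\lesssim\eta$. At either estimate, therefore,

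$$\|w-w^\circ\|_n\lesssim|s-s^\circ|+\eta+\epsilon\|w-w^\circ\|_n .$$

For the S estimate, the scale equation also gives $|\tilde s-s_0|\lesssim n^{-1/2}+\|q-t\|_{\mathcal I}$. Treating first the S and then the MM estimate, we conclude that

$$|\tilde s-s_0|+\|w-w^\circ\|_n+\|q-t\|_{\mathcal I}\lesssim\eta,\qquad|m|\lesssim\sqrt\gamma .\tag{A.6}$$

This completes the proof. ∎

### Lemmas for the Bootstrap

Unless stated otherwise, $w,m,V,q,d,\dot m$, and $\dot G$ now refer to the MM estimate.

**Lemma A.2.** The map $I-\nabla\Psi_1(\hat\theta)$ is invertible. If it sends $(h,H,\tilde H,\tilde h)$ to $(h^1,H^1,\tilde H^1,\tilde h^1)$, then

$$h=h^1+\dot m(\dot w),\qquad H=H^1+\dot G(\dot w).$$

Here $\dot w$ is supported on $\mathcal I$ and satisfies

$$\|\dot w+(\sigma+\sigma_1)d\rho''(d)\|_n\lesssim\epsilon(|\sigma|+|\sigma_1|)+\sqrt\epsilon\|H^1\|_\tau+|h^1|/p,\tag{A.7}$$

where $\sigma=\beta\tau(C^{-1}\tilde H^1)/\langle\tilde d\rho'(\tilde d)\rangle$, $C=\tilde s\tilde\Gamma$, and $\sigma_1=\tau(M^{-1}H^1)$. In both (3) and (4), $\sigma=\langle(N-1)\rho(\tilde d)\rangle/\langle\tilde d\rho'(\tilde d)\rangle$.

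*Proof.* Put $\tilde y_i=x_i-\tilde\mu$ and $k=\langle\tilde d\rho'(\tilde d)\rangle$, and let $e_i$ be the derivative of $\tilde d_i$ in the direction $(\tilde H,\tilde h)$. The S equations give $\langle\rho'(\tilde d)\tilde y\rangle=0$ and $\langle\rho'(\tilde d)\tilde y\tilde y'\rangle=kC$. Hence $\langle\rho'(\tilde d)e\rangle=-k\tau(C^{-1}\tilde H)$. Differentiating the third component of $\Psi_1$ gives

$$\beta\tilde H^1=2k\tilde H-k\tau(C^{-1}\tilde H)C-2\langle\rho''(\tilde d)e\,(\tilde y\tilde y'-\tilde dC)\rangle .$$

Applying $\tau(C^{-1}\,\cdot)$ shows that $\tau(C^{-1}\tilde H)=\sigma$.

If $\tilde H^1=0$ and $\tilde h^1=0$, then $\sigma=0$. In that case $\tilde H=\tilde s\dot G(f)$ and $\tilde h=\dot m(f)$, where $f=\rho''(\tilde d)e$ and the derivatives are taken at the S weights. By (A.4) and (A.5), $\|f\|_n\lesssim\epsilon\|f\|_n$. So the S block is invertible.

Let $\dot w$ be the derivative of $\rho'(d)$. The first two components of $\Psi_1$ give the stated equations for $h$ and $H$, because $\langle wy\rangle=0$. Since $\tau\{M^{-1}\dot G(\dot w)\}=0$, we have $\tau(M^{-1}H)=\sigma_1$. Thus

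$$\dot w=\rho''(d)\{-(\sigma+\sigma_1)d+\dot q/(\nu\tilde s)\},$$

where $\dot q$ is taken in the direction $(h,H-\sigma_1M)$. Now (A.4) and (A.5) give (A.7), which also proves injectivity. The last assertion follows from $\tau\{C^{-1}(\tilde y_i\tilde y_i'-\tilde d_iC)\}=0$. ∎

Call a vector $a\ge0$ *decoupled* if it is conditionally independent of $(z_i)$ given the radii, $\langle a\rangle=1$, $\max a_i\lesssim\log n$, and $\langle a^k\rangle\lesssim1$ for every $k$. For such $a$, put $\mathsf E=T(a)$ and $S=I+\mathsf E=\langle azz'\rangle$. Let $\bar c>0$ solve $\langle a\bar c/(1+\gamma a\bar c)\rangle=1$, and put

$$\bar\ell_i=\frac{\gamma a_i\bar c}{1+\gamma a_i\bar c},\qquad \Xi(\ell)=\log\frac{\langle\ell/(1-\ell)\rangle}{\gamma}+1+\frac{\langle\log(1-\ell)\rangle}{\gamma}.$$

Note that $\hat\tau=\exp\Xi(\ell)$.

Below, $D$ and $b$ denote a deterministic complex symmetric matrix and a deterministic vector. They are bounded in norm and analytic in $\zeta$ on a fixed open set. A prime on a vector denotes transposition without conjugation. By Cauchy's formula, a bound on the conditional mean of the norm of an analytic function, uniform in $\zeta$, also bounds the function and its derivative uniformly on compact subsets. All estimates involving $\zeta$ are meant in this sense.

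The next lemma uses the leave-one-out method for deterministic equivalents (see Hachem, Loubaton, and Najim 2007) and a simple form of fluctuation averaging (see Erdős, Knowles, Yau, and Yin 2013).

**Lemma A.3.** Let $a$ be decoupled.

(a) We have $\|\mathsf E\|=o_P(1)$, $\|\mathsf E\|_\tau\lesssim\sqrt\gamma$, and

$$\big\|z'S^{-1}z/p-\bar c/(1+\gamma a\bar c)\big\|_n\lesssim n^{-1/2},\qquad-\tau(\log S)=\Xi(\bar\ell)+o_P(n^{-1/2}).$$

Moreover, $\bar c=1+\gamma\langle a^2\rangle+O_P(\gamma^2)$ and

$$\Xi(\bar\ell)=\gamma\langle a^2\rangle/2+\gamma^2\big(\langle a^2\rangle^2/2-\langle a^3\rangle/3\big)+O_P(\gamma^3).\tag{A.8}$$

(b) Put $P=(I-D\mathsf E)^{-1}$ and $b^\sharp=(P-I)b$. Then $|b^\sharp|+\|z'b^\sharp\|_{n,8}\lesssim\sqrt\gamma$.

(c) Let $u$ be a deterministic unit vector with $Du=0$. There is an analytic function $g=1+\langle a^2\rangle\operatorname{tr}(D)/n+O_P(\gamma^2)$, not depending on $b$, such that

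$$b'\mathsf EPu=(g-1)b'u+b'\mathsf Eu+o_P(n^{-1/2}),\qquad
\operatorname{tr}(PD\langle a^2zz'\rangle)/n=g-1+o_P(n^{-1/2}).$$

*Proof.* Condition on $a$ and the radii. In moment bounds we suppress the factors $\chi_i^{1/4}$, $\chi_i^{1/2}$, or $\chi_i$ from Lemma A.1(a). Their averages against powers of $a_i$ are $O_P(1)$ wherever they occur.

Bernstein's inequality and (A0) show that $\|\mathsf E\|$ exceeds any fixed positive number with probability smaller than any power of $1/n$. Also, $E\|\mathsf E\|_\tau^2\le\gamma\langle a^2\rangle$ and $E|\mathsf Eb|^2\le\gamma\langle a^2\rangle|b|^2$.

Let $\mathsf E_i=\mathsf E-a_iz_iz_i'/n$, and define $\mathsf E_{ij}$ by removing two terms. Let $P_i$ and $P_{ij}$ be the corresponding resolvents. Set a resolvent equal to $I$ if the norm of its $\mathsf E$-matrix exceeds a small constant. All resolvents are then bounded, and the exceptional event contributes negligibly to the moments below.

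With $e_i=z_i'P_iDz_i/n=O(\gamma)$, we have

$$P-P_i=a_iP_iDz_iz_i'P/n,\qquad z_i'P=z_i'P_i/(1-a_ie_i).\tag{A.9}$$

Since $\gamma\max a_i\to0$, it follows that

$$\|P-P_i\|_F\lesssim\gamma a_i,\qquad E|(P-P_i)b|^2\lesssim a_i^2p/n^2,\qquad E|b'(P-P_i)u|\lesssim a_i/n .$$

The same bounds hold for $P_i-P_{ij}$, with $a_j$ in place of $a_i$.

Suppose that $X_i=\operatorname{tr}(Z_iB_i)$, where $B_i$ does not involve $z_i$. Let $X_i^{(j)}$ be a version in which $B_i$ does not involve $z_j$ either. Integration over $z_i$ or $z_j$ gives

$$EX_i\overline{X_j}=E(X_i-X_i^{(j)})\overline{(X_j-X_j^{(i)})},\qquad i\ne j.\tag{A.10}$$

(a) Take $D=-xI$ with $0\le x\le1$. Put $c_x=\tau(P)$, $c_{(i)}=z_i'P_iz_i/p$, and $X_i=\tau(Z_iP_i)$. Then $c_{(i)}=c_x+X_i+O(a_i/n)$. Lemma A.1(a) gives

$$EX_i^2\lesssim E\|P_i-I\|_F^2/p^2\lesssim1/n,\qquad E(X_i-X_i^{(j)})^2\lesssim a_j^2/n^2 .$$

By (A.10), $\langle aX\rangle\lesssim1/n$. By (A.9), $z_i'Pz_i/p=c_{(i)}/(1+x\gamma a_ic_{(i)})$. Consequently,

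$$\tau(P\mathsf E)=J(x,c_x)+O_P(\gamma n^{-1/2}+n^{-1}),\qquad J(x,c)=\Big\langle\frac{ac}{1+x\gamma ac}\Big\rangle-c,$$

and the error bound holds in mean, uniformly in $x$.

We also have the identity $1-c_x=x\tau(P\mathsf E)$. On $[1/2,2]$, both $J$ and $\partial_cJ$ are $O_P(\gamma)$. Thus $1-c=xJ(x,c)$ has a unique solution $\bar c_x$ there, and $c_x-\bar c_x$ obeys the same error bound. Since $\bar c_1=\bar c$, the first approximation follows.

Next consider

$$\mathcal H(x,c)=-\log c-1+(1-x)c+\langle\log(1+x\gamma ac)\rangle/\gamma .$$

It satisfies $\partial_x\mathcal H=J$, $\partial_c\mathcal H(x,\bar c_x)=0$, and $\mathcal H(0,1)=0$. Because $\tau(\log S)=\int_0^1\tau(P\mathsf E)\,dx$, we obtain $\tau(\log S)=\mathcal H(1,\bar c)+o_P(n^{-1/2})$. Direct substitution shows that $\mathcal H(1,\bar c)=-\Xi(\bar\ell)$.

Finally, $\bar c_x=1+x^2\gamma\langle a^2\rangle+O_P(\gamma^2)$, so that

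$$J(x,\bar c_x)=-x\gamma\langle a^2\rangle-2x^3\gamma^2\langle a^2\rangle^2+x^2\gamma^2\langle a^3\rangle+O_P(\gamma^3).$$

Integration gives (A.8).

(b) We have $|b^\sharp|\lesssim|\mathsf Eb|$. By (A.9),

$$z_i'b^\sharp=z_i'(P_i-I)b+O(\gamma a_i)\,z_i'P_ib .$$

The first term is $|(P_i-I)b|$ times a variable with eighth moment at most $C\chi_i$. Furthermore,

$$\max_i|(P_i-I)b|\lesssim|\mathsf Eb|+(\gamma\langle a^2|z'b|^2\rangle)^{1/2}\lesssim\sqrt\gamma .$$

The second term is handled by $\gamma\max a_i\lesssim\sqrt\gamma$.

(c) Let $\bar e=E\operatorname{tr}(PD)/n$. Removing observation $i$ changes $\operatorname{tr}(PD)/n$ by $O(\gamma a_i/n)$. By the Efron–Stein inequality, its variance is $\lesssim\gamma^2/n$. Together with Lemma A.1(a), this gives $E|e_i-\bar e|^2\lesssim p/n^2+\gamma^2a_i^2/n^2$.

Put $a_i^\flat=a_i/(1-a_i\bar e)$ and $g=\langle a^\flat\rangle$. The identity $P=I+D\mathsf E+D\mathsf ED\mathsf EP$ gives $\bar e=\operatorname{tr}(D)/n+O_P(\gamma^2)$, and hence the expansion of $g$. The second formula in (c) follows from $a_iz_i'PDz_i/n=a_ie_i/(1-a_ie_i)$.

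For the first formula, (A.9) gives

$$b'\mathsf EPu=\frac1n\sum_ia_i^\flat(b'z_i)(z_i'P_iu)-b'Pu+O_P(\sqrt p/n).$$

Put $X_i=b'Z_i(P_i-I)u$. Then $(b'z_i)(z_i'P_iu)=b'P_iu+b'Z_iu+X_i$. Here $E|X_i|^2\lesssim\gamma$ and $E|X_i-X_i^{(j)}|^2\lesssim a_j^2p/n^2$. So (A.10) gives $\langle a^\flat X\rangle\lesssim\sqrt p/n$. Replacing $b'P_iu$ by $b'Pu$ costs $O_P(1/n)$, and replacing $b'T(a^\flat)u$ by $b'\mathsf Eu$ costs $O_P(\gamma/\sqrt n)$. Using $P=I+D\mathsf EP$, we arrive at

$$[\{I-(g-1)D\}b]'\mathsf EPu=(g-1)b'u+b'\mathsf Eu+o_P(n^{-1/2}).$$

Apply this with $\{I-(g-1)D\}^{-1}b$ in place of $b$. That vector is within $O_P(\gamma)$ of $b$ and has the same product with $u$. ∎

**Lemma A.4.** On an enlarged probability space there is a decoupled $a$, independent of $N$, with $\|a\|_\infty\lesssim1$ and $\|a-\alpha\|_n\lesssim\eta$, such that the following hold.

(a) $M/\tau(M)=S+R$ with $R=T(\delta)+\Lambda$. Here $\|\delta\|_n\lesssim n^{-1/2}$, and $\Lambda$ is an $O_P(1)$ multiple of the trace-free part of $mm'$. Moreover, $\|o/\langle o\rangle-a\|_n\lesssim n^{-1/2}$ and

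$$\log\tau(M)=\Xi(\bar\ell)+o_P(n^{-1/2})=\log\hat\tau+o_P(n^{-1/2}).$$

(b) Put $a^*=Na/\langle Na\rangle$, and define $\mathsf E^*,S^*,\bar\ell^*$ from $a^*$. Then $M^*/\tau(M^*)=S^*+R^*$, where $R^*=T(\delta^*)+\Lambda^*$ has trace zero and $\|\delta^*\|_n+\|\Lambda^*\|_F\lesssim\eta$. Moreover,

$$\log\tau(M^*)=\Xi(\bar\ell^*)+o_P(n^{-1/2})+O_P\{\eta\gamma(\|a-1\|_n+\gamma)\}.$$

(c) For $\|B\|_F\le1$, we have $\operatorname{tr}(BR)=o_P(n^{-1/2})$. The same holds for $R^*$ if $p=o(n^{3/4})$ or if $\xi$ is normal. Also, $b'(m-\langle w^\circ x\rangle/Ew^\circ)$ and $b'(\hat\mu^*-\langle Nw^\circ x\rangle/Ew^\circ)$ are $o_P(n^{-1/2})$ for $|b|=1$.

*Proof.* Suppose first that $w''\in\mathcal W$ is conditionally independent of $(z_i)$ given the radii. Put $a=w''t/\langle w''t\rangle$. The corresponding location has norm $\lesssim\sqrt\gamma$, so the last term of (A.3) has rank one and norm $\lesssim\gamma$. By Lemma A.1(b) and (c), centering changes $q(w'')$ by $O_P(n^{-1/2})$ in $\|\cdot\|_{\mathcal I}$. Lemma A.3(a) therefore gives

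$$\big\|q(w'')-e^{-\Xi(\bar\ell)}\,t\,\bar c/(1+\gamma a\bar c)\big\|_{\mathcal I}\lesssim n^{-1/2}.\tag{A.11}$$

The approximating vector depends only on $w''$ and the radii.

Now take three conditionally independent copies of the directions, given the radii. The first is the actual sample. Let $w,w',w''$ be their S weights, and let $q,q'$ be the fitted distances in the first two samples. Apply (A.11) with $w''$ to both of these samples, and use (A.5). This gives

$$\|q-q'\|_{\mathcal I}\lesssim n^{-1/2}+\epsilon(\|w-w''\|_n+\|w'-w''\|_n).$$

Both samples satisfy the scale equation, whose terms outside $\mathcal I$ equal one and whose slope is bounded away from zero. So the same bound holds for $|\tilde s-\tilde s'|$, and hence for $\|w-w'\|_n$.

Add the three inequalities obtained by permuting the samples, and absorb the terms containing $\epsilon$. The result is $\|w-w'\|_n+|\tilde s-\tilde s'|\lesssim n^{-1/2}$. The same argument then applies to the MM weights. From now on, $w'$ denotes the MM weights of the second copy, and $a=w't/\langle w't\rangle$. We have

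$$\|w-w'\|_n\lesssim n^{-1/2},\tag{A.12}$$

and $\|a-\alpha\|_n\lesssim\eta$ by (A.6).

(a) The representation follows from (A.3) and (A.12). It gives $\|R\|_\tau\lesssim n^{-1/2}$ and $\|R\|_F=o_P(1)$. Since $\det M=1$ and $\tau(R)=0$,

$$\log\tau(M)=-\tau\{\log(S+R)\}=-\tau(\log S)+O_P(\sqrt\gamma\|R\|_\tau).$$

By (A.5) and (A.12), the approximation (A.11) holds for the fitted $q$. We have $\ell_i=\gamma w_iq_i/\langle wq\rangle\lesssim\gamma$ and $\langle\ell\rangle=\langle\bar\ell\rangle=\gamma$. Hence $\|\ell-\bar\ell\|_n\lesssim\gamma n^{-1/2}$. As $\bar\ell/(1-\bar\ell)=\gamma\bar ca$, the claim about $o$ follows.

On the set $\langle\ell\rangle=\gamma$, we can write

$$\Xi(\ell)=\log\{1+\langle\ell^2/(1-\ell)\rangle/\gamma\}+\langle\ell+\log(1-\ell)\rangle/\gamma .$$

Thus $\Xi(\ell)-\Xi(\bar\ell)\lesssim\|\ell-\bar\ell\|_n=o_P(n^{-1/2})$.

(b) The vector $a^*$ is decoupled. Let $M^1=\mathcal G(\langle Nwyy'\rangle)$. Since $N$ is independent of the data, $\|N(w-w')\|_n\lesssim n^{-1/2}$ and $|\langle Nwx\rangle|\lesssim\sqrt\gamma$. As in (a),

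$$M^1/\tau(M^1)=S^*+T(\delta^1)+\Lambda^1,\qquad\|\delta^1\|_n\lesssim n^{-1/2},\quad\|\Lambda^1\|_F\lesssim\gamma,$$

and $\log\tau(M^1)=\Xi(\bar\ell^*)+o_P(n^{-1/2})$.

Apply Lemma A.2 with $H^1=M^1-M$. We have $\|H^1\|_\tau+|h^1|\lesssim\sqrt\gamma$ and $\sigma\lesssim n^{-1/2}$. Also,

$$\sigma_1=\tau(H^1)+\tau\{(M^{-1}-I)H^1\}\lesssim\gamma .$$

So $M^*=M^1+\dot G(\dot w)$ with $\|\dot w\|_n\lesssim\eta$. Expanding $\dot G(\dot w)$ as in (A.3) shows that its trace-free part has the form claimed for $R^*$. Its trace is given by

$$\tau\{\dot G(\dot w)\}=\det(V)^{-1/p}\big\langle\dot w\{|y|^2/p-\tau(M)q\}\big\rangle .$$

By (A.11) and (a), the expression in braces is $t\gamma(a-\langle a^2\rangle)+O_P(\gamma^2+n^{-1/2})$ in $\|\cdot\|_{\mathcal I}$. The Cauchy–Schwarz inequality completes the proof of (b).

(c) Hold $w'$ and $N$ fixed. By uniqueness, the remainders are equivariant under signed permutations of the coordinates, so Lemma A.1(d) applies. By Lemma A.1(c),

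$$|\operatorname{diag}R|^2\lesssim(1+p/\sqrt n)/n+\gamma^2=o(\gamma),\qquad|\operatorname{diag}R^*|^2\lesssim(1+p/\sqrt n)\epsilon\gamma .$$

The second bound is $o(\gamma)$ when $p=o(n^{3/4})$. In all cases $\|R^*\|_\tau\lesssim\epsilon\sqrt\gamma$, which suffices under orthogonal invariance. Both location remainders have norm $\lesssim\eta$, and $\eta/\sqrt p=o(n^{-1/2})$. ∎

For the principal components, fix a well-separated $\lambda_j$ and rescale $A$, and with it $\Gamma$ and $\hat\Gamma$, so that $\lambda_j=1$. Put $v=v_j$ and $u=A'v$. For $|\zeta-1|<1/(2K)$, define

$$\Pi(\zeta)=\sum_{k\ne j}\frac{v_kv_k'}{\zeta-\lambda_k},\qquad D=A'\Pi A .$$

Then $|u|=1$, $Du=0$, and both $D$ and $A'\Pi$ are bounded. Let $F=\mathsf E+R$ and $\bar\Gamma=A(I+F)A'=\hat\Gamma/\tau(M)$. Denote its eigenvalues by $\bar\lambda_k$, and put $\bar\lambda=\bar\lambda_j$.

**Lemma A.5.** The $j$th eigenvector of $\bar\Gamma$ is proportional to $v+v_\perp$ with $v_\perp\perp v$. For deterministic unit $b$, and up to terms $o_P(n^{-1/2})$,

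$$\bar\lambda=g(\bar\lambda)+u'\mathsf Eu,\qquad|v_\perp|^2=-g'(\bar\lambda),\qquad b'v_\perp=b'\Pi(1)A\mathsf Eu .\tag{A.13}$$

If $p=o(n^{3/4})$, the same holds for $M^*$, with $a^*$ in place of $a$. Moreover, for $M$ and any bounded analytic $D$ and $b$, the vector $x=\{(I-DF)^{-1}-I\}b$ satisfies

$$|x|+\|z'x\|_{n,4}=o_P(1).\tag{A.14}$$

*Proof.* We have $\|R\|_F=o_P(1)$. If $p=o(n^{3/4})$, also $\|R^*\|_F\lesssim\epsilon p/\sqrt n\to0$. So $\bar P=(I-DF)^{-1}$ is bounded. We have $\bar P-P=\bar PDRP$, and

$$b'F\bar Pu-b'\mathsf EPu=(Pb)'RPu+(\bar PDRPb)'RPu .\tag{A.15}$$

Write $Pb=b+b^\sharp$ and $Pu=u+u^\sharp$. Lemmas A.1(b) and A.3(b) give

$$|{b^\sharp}'T(\delta)u^\sharp|\lesssim\gamma\|\delta\|_n,\qquad|T(\delta)b^\sharp|\lesssim n^{1/8}\sqrt\gamma\,\|\delta\|_n .$$

Also, $b'Ru=o_P(n^{-1/2})$ by Lemma A.4(c), and $|Rb|$ is bounded by Lemma A.1(d).

Consider $R^*$ with $p=o(n^{3/4})$. Then $|R^*b|\lesssim\epsilon\sqrt\gamma$ and $n^{1/8}\sqrt\gamma\to0$. So $|R^*Pb|\lesssim\eta$, and (A.15) is $o_P(n^{-1/2})+O_P(\eta^2)=o_P(n^{-1/2})$.

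For $R$, we have $|Rb|\lesssim n^{-1/2}$, and it remains to control $\Lambda$. Changing the signs of individual $z_i$ alters neither $w'$ nor $b^\sharp$. Averaging over these signs gives $\langle w'x\rangle'b^\sharp\lesssim n^{-1/2}$. By (A.12), $m'b^\sharp\lesssim n^{-1/2}$, and the same holds for $u^\sharp$. Hence $|RPb|\lesssim n^{-3/8}$, and (A.15) is again $o_P(n^{-1/2})$. Since $\|z'x\|_{n,4}\lesssim p^{1/4}|x|$ for all $x$, this bound and Lemma A.3(b) also prove (A.14).

Combining (A.15) with Lemma A.3(c) gives

$$b'F\bar Pu=(g-1)b'u+b'\mathsf Eu+o_P(n^{-1/2}).\tag{A.16}$$

As $\|F\|=o_P(1)$, we have $\max_k|\bar\lambda_k/\lambda_k-1|=o_P(1)$. An eigenvector $x\perp v$ for $\bar\lambda$ would satisfy $A'x=D(\bar\lambda)FA'x$, which is impossible.

Put $f=FA'(v+v_\perp)$. The eigenvalue equation reads $(\bar\lambda-\Gamma)(v+v_\perp)=Af$. Hence, with all matrices evaluated at $\zeta=\bar\lambda$,

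$$\bar\lambda-1=u'f,\qquad v_\perp=\Pi Af,\qquad f=F\bar Pu .$$

The derivative of $u'F\bar Pu$ in $\zeta$ is $-f'A'\Pi^2Af=-|v_\perp|^2$. The first two formulas in (A.13) now follow from (A.16) with $b=u$, and from its derivative.

For the third, use (A.16) with the vector $A'\Pi(\zeta)b$, which is orthogonal to $u$. The function $b'\Pi(\zeta)A\mathsf Eu$ has derivative $\lesssim n^{-1/2}$, so $\bar\lambda$ may be replaced by 1. ∎

### Proof of Theorem 2

The $\psi_i$ are iid and centered, with bounded fourth moments. By Lyapunov's theorem, applied along subsequences on which $\Omega$ converges, the law of $\sqrt n\langle\psi\rangle$ and the bootstrap law of $\sqrt n\langle(N-1)\psi\rangle$ approach $\mathcal N(0,\Omega)$. It therefore suffices to show that

$$\varphi(\hat\mu,\hat\Gamma)-\varphi(\mu,\Gamma)=\frac{\Delta}{\sqrt n}+\langle\psi\rangle+o_P(n^{-1/2}),$$

$$\varphi(\hat\mu^*,\hat\Gamma^*)-\varphi(\mu,\Gamma)=\frac{2\Delta}{\sqrt n}+\langle N\psi\rangle+o_P(n^{-1/2}).$$

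For (F1), this is Lemma A.4(c). For the other types, conditional variance bounds give, for bounded $\|B\|_F$,

$$\operatorname{tr}(B\mathsf E)=\langle\alpha\operatorname{tr}(BZ)\rangle+o_P(n^{-1/2}),\qquad\operatorname{tr}(B\mathsf E^*)=\langle N\alpha\operatorname{tr}(BZ)\rangle+o_P(n^{-1/2}).\tag{A.17}$$

Multinomial moments give $\langle a^{*2}\rangle=2\langle a^2\rangle+O_P(n^{-1/2})$, and $\langle a^2\rangle=\kappa+O_P(\eta)$. Since $\eta^2=o(n^{-1/2})$, Lemma A.4 and (A.8) yield

$$\tau(M)=1+\kappa\gamma/2+o_P(n^{-1/2}),\qquad\tau(M^*)=1+\kappa\gamma+o_P(n^{-1/2}).$$

Together with Lemma A.4(c), this settles (F2).

In (A.13), we have $\bar\lambda-1\lesssim\eta$. Up to $o_P(n^{-1/2})$, therefore,

$$g(\bar\lambda)=1+\frac\kappa n\sum_{k\ne j}\frac{\lambda_k}{\lambda_j-\lambda_k},\qquad-g'(\bar\lambda)=\frac\kappa n\sum_{k\ne j}\frac{\lambda_j\lambda_k}{(\lambda_j-\lambda_k)^2}.$$

For the replicate, $\kappa$ is replaced by $2\kappa$. Now expand $\hat\lambda_j=\tau(M)\bar\lambda$ and $\hat v_j=(v+v_\perp)/(1+|v_\perp|^2)^{1/2}$, and do the same for the replicate. All quadratic terms are $O_P(\eta^2)$. This settles (F3) and (F4). ∎

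### Proof of Theorem 3

Passing to subsequences, assume that $p^2/n^{3/2}$ has a limit in $[0,\infty]$. Theorem 2 covers the limit zero. Otherwise $n^{-1/2}=O(\gamma^2)$, $p^{-1/2}=o(\gamma)$, and $\eta=O(\gamma)$.

The variable $\alpha$ is a Lipschitz function of $t$ with mean one, and $\operatorname{var}(t)=2/p$. Hence $\|a-1\|_n\lesssim\gamma$. It follows that $\langle a^2\rangle=1+O_P(\gamma^2)$ and $\langle a^{*2}\rangle=2+O_P(\gamma^2)$. Also, $\langle a^3\rangle\to1$ and $\langle a^{*3}\rangle\to5$ in probability. Lemma A.4 and (A.8) give

$$\log\tau(M)=\gamma/2+\gamma^2/6+o_P(\gamma^2),\qquad\log\tau(M^*)=\gamma+\gamma^2/3+o_P(\gamma^2).$$

Put $u=A'b/|A'b|$ and $\psi=\alpha u'Zu$. By Lemma A.4(c) and (A.17),

$$u'Mu-1=\frac\gamma2+\frac{7\gamma^2}{24}+\langle\psi\rangle+o_P(\gamma^2),$$

$$u'(M^*-M)u=\frac\gamma2+\frac{13\gamma^2}{24}+\langle(N-1)\psi\rangle+o_P(\gamma^2).$$

Here $\operatorname{var}(\psi)\to2$. If the limit is finite, the two laws on the $\sqrt n$ scale are asymptotically normal with variance 2, and their means differ by $p^2/(4n^{3/2})$. This gives the stated distance. If the limit is infinite, they concentrate at distinct points on the scale $\gamma^2$, and the distance tends to one. ∎

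### Proof of Theorem 4

It suffices to prove

$$\check\varphi-\varphi(\mu,\Gamma)=\langle\psi\rangle+o_P(n^{-1/2}),\qquad\dot\varphi=\langle(N-1)\psi\rangle+o_P(n^{-1/2}).\tag{A.18}$$

*The estimates.* For (F1) and (F2), use Lemma A.4 and (A.17). For (F3) and (F4), put

$$\hat D=A'\sum_{k\ne j}\frac{\hat v_k\hat v_k'}{\zeta-\bar\lambda_k}A,\qquad W=\frac{\langle owyy'\rangle}{\langle o\rangle\tau(V)},$$

$$\hat g(\zeta)=1+\sum_{k\ne j}\frac{\omega_k\bar\lambda_k}{\zeta-\bar\lambda_k}=1+\frac{\operatorname{tr}(\hat DW)}n .$$

The vectors $(I+F)^{1/2}A'\hat v_k/\bar\lambda_k^{1/2}$ are orthonormal, so $\|\hat D\|\lesssim1$. Also $\|W\|\lesssim1$.

The matrix $\bar PD$ is $A'\Pi_cA$, where $\Pi_c$ is the resolvent of the compression of $\bar\Gamma$ to $v^\perp$. Both $\hat D$ and $\bar PD$ thus differ from $A'(\zeta-\bar\Gamma)^{-1}A$ by a matrix of rank one. Replacing $\hat D$ by $\bar PD$ therefore changes $\hat g$ by $O_P(1/n)$.

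By Lemma A.4(a), both $\|\bar P-P\|_\tau$ and $\|W-\langle a^2zz'\rangle\|_\tau$ are $\lesssim n^{-1/2}$. These two further replacements cost $O_P(\gamma n^{-1/2})$. By Lemma A.3(c), $\hat g-g$ and its derivative are $o_P(n^{-1/2})$.

Since $\hat g(\bar\lambda)=g_j=1+O_P(\gamma)$, (A.13) gives $\bar\lambda/g_j=1+u'\mathsf Eu+o_P(n^{-1/2})$. Together with $\hat\tau/\tau(M)=1+o_P(n^{-1/2})$, this settles (F3).

The expression in braces in (2) is $1-\bar\lambda\hat g'(\bar\lambda)/g_j$, which equals $1+|v_\perp|^2+o_P(n^{-1/2})$. Hence $b'\check v_j=b'v+b'v_\perp+o_P(n^{-1/2})$, which settles (F4).

*The replicates.* The right side of (4) is linear in $f=N-1$, so it is defined for every $f\in\mathbb R^n$. In Lemma A.2 we have $h^1=\dot m(fw)$, $H^1=\dot G(fw)$, and $\sigma_1=0$. By (A.4) and (A.7), uniformly in $f$,

$$h=\dot m(fw+\dot w),\quad H=\dot G(fw+\dot w),\quad|\sigma|\lesssim\|f\|_n,\quad\|\dot w+\sigma d\rho''(d)\|_n\lesssim\epsilon\|f\|_n .$$

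Each component of $\dot\varphi$ thus has the form $\langle(fw+\dot w)\hat k\rangle$, where $\hat k$ depends only on the data. In standardized coordinates, $\hat k_i=b'y_i/\langle w\rangle$ for (F1). For the other types,

$$\hat k_i=\{y_i'\hat By_i-q_i\operatorname{tr}(\hat BM)\}/\det(V)^{1/p},$$

where $\hat B$ is the standardized gradient of $\varphi$ at the estimate. Let $B$ be the standardized gradient at the true shape. Put $k_i=b'x_i/Ew^\circ$ for (F1), and $k_i=t_i\operatorname{tr}(BZ_i)/E(w^\circ t)$ otherwise. Then $w^\circ k=\psi$.

We claim that $\|\hat k-k\|_{\mathcal I}=o_P(1)$. For (F1) and (F2), this follows from (A.6) and Theorem 1. For (F3) and (F4), consider

$$x(\zeta)=A'(\zeta-\bar\Gamma)^{-1}b=\{I-A'(\zeta-\Gamma)^{-1}AF\}^{-1}A'(\zeta-\Gamma)^{-1}b .$$

Integrating over the circle $|\zeta-1|=1/(4K)$ gives

$$A'\hat v_j\hat v_j'b=\frac1{2\pi i}\oint x\,d\zeta,\qquad A'\sum_{k\ne j}\frac{\hat v_k\hat v_k'b}{\bar\lambda-\bar\lambda_k}=\frac1{2\pi i}\oint\frac{x\,d\zeta}{\zeta-\bar\lambda}.$$

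Apply (A.14) on an annulus containing this circle, taking $b=v$ in the first formula. It shows that $A'\hat v_j$ and the second vector approach $u$ and $A'\Pi(1)b$ in the norm $|x|+\|z'x\|_{n,4}$. Up to a scalar tending to one, $\hat B$ is a symmetrized product of such vectors. Hölder's inequality proves the claim.

It follows that $\|w\hat k-\psi\|_n=o_P(1)$. The function $x\rho''(x)$ is bounded and Lipschitz, and $k_i$ is centered given $r_i$. By (A.6), therefore, $\langle d\rho''(d)\hat k\rangle=o_P(1)$. Thus the linear functional $f\mapsto\dot\varphi-\langle f\psi\rangle$ has norm $o_P(1)$ with respect to $\|\cdot\|_n$.

We can consequently write it as $\langle fe\rangle$, where $e$ depends only on the data and $\|e\|_n=o_P(1)$. At $f=N-1$, it has bootstrap mean zero and variance at most $\|e\|_n^2/n$. This proves (A.18). ∎
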